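# A HALF POINT IS ENOUGH: A SHORT PROOF OF THE VALUE OF ONE MORE ROLLOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A branch selector that counts successful rollouts often ends in a tie. The main theorem of *A Score Is Not a Selector* (Anonymous, 2027, Proposition F.2) says that an extra rollout for every branch has the same expected benefit as an extra rollout used only to separate the tied leaders. Its proof enumerates the ways in which runners-up can catch the leaders and shows that their contributions cancel. This note proves the full statement without that enumeration, by giving the extra rollout half a point. Seen from the old counts, the half point breaks ties toward success. Seen from the new counts, it breaks ties toward failure, which is a fair lottery among branches with equal counts. The theorem is the equality of these two views.

## 1 INTRODUCTION

Test-time search can choose among reasoning branches by sampling $m$ continuations, or *rollouts*, from each and keeping a branch with the most correct answers. Anonymous (2027) shows that the gain from raising $m$ by one equals the expected gain from resolving the current top ties. That identity lets the tie-breaking of a process reward model be measured in rollouts.

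The identity is not obvious, because an extra rollout also creates ties. If every leader fails, a runner-up can draw level and be selected. The original proof isolates these outcomes and cancels them by a sum over subsets. The proof here never separates them from the other outcomes. It rests on two observations.

- **One set refines both the old and the new top ties.** Adding half of the last outcome to the old count gives the same score as subtracting half of it from the new count.
- **Its expected value can be computed in two ways.** Conditioning on the old counts gives the old value plus the tie-resolution gain. Conditioning on the new counts gives the new value.

## 2 Counts, Ties, and Resolution Gain

Fix $K$ candidates, a budget $m\ge 0$, and a value vector $V\in\mathbb R^K$. For a nonempty set $A$ of candidates, let $\bar V_A$ be the average of $V$ on $A$.

Candidate $j$ has outcomes $\xi_{j,1},\dots,\xi_{j,m+1}\in\{0,1\}$. The assumptions are those of the original theorem: each candidate's outcomes are exchangeable, and different candidates are independent. They cover independent Bernoulli rollouts as well as sampling without replacement from a bank of size $n>m$. No relation between $V$ and the outcomes is required.

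For $r\in\{m,m+1\}$, define the counts, the top set, and the value of a uniform choice from that set:

$$
X_j^{(r)}=\sum_{i\le r}\xi_{j,i},\qquad
\mathcal T_r=\arg\max_j X_j^{(r)},\qquad
f(r)=\mathbb E\big[\bar V_{\mathcal T_r}\big].
$$

Put $M=\max_jX_j^{(m)}$, and let $q_j(x)=\Pr[\xi_{j,m+1}=1\mid X_j^{(m)}=x]$ for counts $x$ of positive probability. The *resolution gain* of a top set $\mathcal T$ at count $M$ is

$$
R_m(\mathcal T)=\sum_{\emptyset\ne A\subseteq\mathcal T}\ \prod_{j\in A}q_j(M)\prod_{j\in\mathcal T\setminus A}\big(1-q_j(M)\big)\,\big(\bar V_A-\bar V_{\mathcal T}\big).
\tag{1}
$$

## 3 Why Only the Current Ties Matter

### 3.1 The identity and its proof

**Proposition 1** (Value of one more rollout; Anonymous, 2027, Proposition F.2)**.** *In the setting of §2,*

$$
f(m+1)-f(m)=\mathbb E\big[R_m(\mathcal T_m)\big]
=\Pr\big[|\mathcal T_m|\ge2\big]\;\mathbb E\big[R_m(\mathcal T_m)\,\big|\,|\mathcal T_m|\ge2\big],
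\tag{2}
$$

*where the last product is read as zero if ties have probability zero. If $K=2$ and candidate $j$ has independent Bernoulli$(V_j)$ outcomes, then $R_m(\{1,2\})=\frac12(V_1-V_2)^2$, and hence*

$$
f(m+1)-f(m)=\tfrac12(V_1-V_2)^2\,\Pr\big[X_1^{(m)}=X_2^{(m)}\big].
$$

*Proof.* Write $X=X^{(m)}$, $Y=X^{(m+1)}$, and $\xi=Y-X$. Let $W$ be the set of candidates that maximize

$$
X_j+\tfrac12\xi_j\;=\;Y_j-\tfrac12\xi_j .
$$

Counts are integers, so on either side the half point only breaks ties:

$$
W=\arg\max_{j\in\mathcal T_m}\xi_j=\arg\min_{j\in\mathcal T_{m+1}}\xi_j .
\tag{3}
$$

Fixing $X$, or fixing $Y$, constrains each candidate separately, so the $\xi_j$ remain independent under either conditioning.

*Given $X$,* the set $W$ is $A=\{j\in\mathcal T_m:\xi_j=1\}$, or $\mathcal T_m$ if $A$ is empty. The products in (1) are the conditional probabilities of the nonempty values of $A$, so

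$$
\mathbb E\big[\bar V_W\mid X\big]=\bar V_{\mathcal T_m}+R_m(\mathcal T_m).
\tag{4}
$$

*Given $Y$,* exchangeability gives $\Pr[\xi_j=1\mid Y]=Y_j/(m+1)$, so the $\xi_j$ with $j\in\mathcal T_{m+1}$ are i.i.d. By symmetry, a uniform choice among their minimizers is uniform on $\mathcal T_{m+1}$, so

$$
\mathbb E\big[\bar V_W\mid Y\big]=\bar V_{\mathcal T_{m+1}}.
\tag{5}
$$

Taking expectations in (4) and (5) gives the first equality in (2). The second holds because (1) is zero when $|\mathcal T|=1$.

Finally, when $K=2$ and the old counts tie, $\bar V_W-\bar V_{\{1,2\}}=\frac12(\xi_1-\xi_2)(V_1-V_2)$. For independent Bernoulli$(V_j)$ outcomes its mean given $X$ is $\frac12(V_1-V_2)^2$, which equals $R_m(\{1,2\})$ by (4). □

**What the proof removes.** The original argument splits on whether any leader succeeds. When none does, it takes four further steps:

1. It groups outcomes by their final counts and by the last draws outside the final top set.
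2. It matches the outcomes in each group with the nonempty proper subsets of that top set.
3. It shows that the probability of an outcome depends only on the size of its subset.
4. It cancels the value changes, size by size, by double counting.

Equation (3) makes all four steps unnecessary. Once $W$ is written as a set of minimizers, symmetry applies to the whole selection at once, and no remainder is left to cancel.

### 3.2 Resampling ties and ranking all candidates

The set $W$ also describes a sampling rule, which recovers Corollary F.3 of Anonymous (2027).

**Corollary 2** (Sampling only the leaders)**.** *If $|\mathcal T_m|=1$, select the leader. Otherwise give each member of $\mathcal T_m$ one more rollout and choose uniformly among those with the best new outcome. This rule has value $f(m+1)$ and uses $\mathbb E\big[|\mathcal T_m|\,\mathbf 1\{|\mathcal T_m|\ge2\}\big]\le K$ extra rollouts on average.*

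*Proof.* By (3) the rule chooses uniformly from $W$, so (5) gives its value. The rollout count follows from its definition. □

The same reasoning applies below the top, so it covers searches that keep several branches.

**Corollary 3** (The whole ranking)**.** *Rank the candidates by decreasing $X^{(m)}$, break ties in favor of a successful last rollout, and order any remaining ties uniformly at random. This ranking has the same law as the ranking by decreasing $X^{(m+1)}$ with uniformly ordered ties.*

*Proof.* The first ranking sorts by $X+\xi/2=Y-\xi/2$, so it respects every strict inequality between entries of $Y$. Given $Y$, each group with a common count is ordered by i.i.d. outcomes and then by uniform tie-breaking. Its order is therefore uniform, independently across groups. This is the conditional law of the second ranking. □

**Takeaway.** Using the last rollout only as a tie-breaker selects each branch with the same probability as counting it in full.

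## 4 Related Work

**The rollout identity.** Proposition 1, Corollary 2, and the notation are due to Anonymous (2027), whose proof is the only earlier one I know of the statement in this generality. That proof already contains the calculation behind (4). It also fixes the final counts and uses the probability $Y_j/(m+1)$ inside its cancellation. The contribution here is the two-sided description (3), which replaces that cancellation.

**Curtailed Bernoulli selection.** The underlying phenomenon has older precedents. Sobel & Huyett (1957) study selection by the largest count in a fixed number of Bernoulli trials. Bechhofer & Kulkarni (1982) show that sampling can be curtailed without changing the probability of selecting the best population, and Jennison (1983) gives a general theorem explaining such equalities. For Bernoulli rollouts, Corollaries 2 and 3 are equalities of this kind, and I claim no priority for them. I know the two curtailment papers through the abstracts of Jennison (1983) and Kulkarni & Jennison (1986), and I have not compared their proofs line by line. None of their results is used above.

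**Even and odd majorities.** It is folklore that $2n$ independent, equally reliable voters, with a fair coin on ties, are as accurate as $2n-1$. A standard argument conditions on the total and observes that the last vote in a tie is equally likely to go either way (see, for example, Appendix A.5 of *Reconciling Binary Replicates*, 2025). Step (5) uses the same idea.

## 5 Limitations

Like the original theorem, the proof needs binary outcomes, and the identity can fail for graded ones. Suppose candidate 1 always scores $1/3$, candidate 2 scores independent fair bits, and $V=(1/3,1/2)$. There are no ties at $m=1$. Yet candidate 2 is selected with probability $1/2$ at $m=1$ and $3/4$ at $m=2$, so $f(2)-f(1)=1/24$.

Grading against a pooled consensus answer couples the candidates, so it falls outside both the original theorem and this proof. This note does not examine the source paper's experiments.

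## 6 Conclusion

The score halfway between the old and new counts selects a subset of both top sets. Its expected value is $f(m)+\mathbb E[R_m(\mathcal T_m)]$ when computed from the old counts and $f(m+1)$ when computed from the new ones. This proves the rollout identity for every number of candidates, every budget, and every value vector under the original assumptions.
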